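# The Sum of N Log-normal or Irrational-Shape Weibull Variates Requires a Special Function of N Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed form for the distribution of a sum of Log-normal or Weibull random variables (RVs) has been sought for decades. Its absence is the usual motivation for approximations and fast simulation. In this paper, we prove impossibility theorems for this problem. Let the $N\ge2$ summands be independent, each Log-normal or Weibull with irrational shape, or let them be jointly Log-normal with any nonsingular covariance. We show that the tail probability, as a function of the threshold and the $N-1$ relative scales, satisfies no algebraic partial differential equation. Hence no finite formula expresses it through arbitrary analytic functions of fewer than $N$ variables and differentially algebraic functions of any number of variables. For independent Weibull RVs with arbitrary fixed parameters, we also give a complete classification. The tail satisfies an algebraic differential equation in the threshold if and only if all shapes are rational or all summands but one are exponential.

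## I. Introduction

Diversity receivers add fading amplitudes, and cellular receivers collect interference from several shadowed transmitters. In both cases, performance depends on the probability that a sum of RVs exceeds a threshold. The summands are often modeled as Weibull or Log-normal. For the latter, the search for the sum distribution goes back to the 1930s [2].

Three lines of work have resulted. The first fits a simpler distribution to the sum [3]. The second derives exact infinite series, inversion integrals and multivariate Fox H-functions [4]–[7]. The dimension of these H-functions grows with the number of summands, which is a recognized obstacle to their use [7]. The third line is simulation. Building on [8], Ben Rached *et al.* [1] developed hazard rate twisting for non-identical subexponential summands, with Log-normal and Weibull RVs as their examples. They motivate it by the open problem of finding a closed form.

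Proofs that a function has no closed form have a separate history. Hölder showed that the Gamma function satisfies no algebraic differential equation [9]. Hilbert noted that some analytic functions are not superpositions of analytic functions of fewer variables [10], and Ostrowski gave the two-variable example $\sum x^n/n^s$ [11]. Closer to our setting, Gerhold excluded linear differential equations with polynomial coefficients for implied volatility [12]. We know of no published result of this kind for Log-normal or Weibull sums.

In this paper, we address the problem that motivates [1]. Section II defines closed forms and lists our contributions. Section III proves the main theorem for independent summands. Section IV classifies Weibull sums and treats correlated Log-normal sums.

## II. Mathematical Background

### A. Problem Setting

Let $N\ge2$. Each of $X_1,\dots,X_N$ is either Log-normal with parameters $\mu$ and $\sigma>0$, or Weibull with tail $\bar F(x)=\exp(-ax^k)$, shape $k>0$ and rate $a>0$. They are independent except in Section IV-B. We study
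$$\alpha=\mathbb P(S>x),\qquad S=c_1X_1+\dots+c_NX_N. \tag{1}$$
Only the ratios $c_i/x$ matter. We therefore set $c_1=1$ and regard $\alpha$ as a function of the $N$ positive variables $x,c_2,\dots,c_N$. Changing them translates the density of $(\log X_i)_i$. That density remains locally dominated under small complex translations, so $\alpha$ is analytic.

We write $F_V$ and $f_V$ for the distribution function and density of a RV $V$, and $F_i,f_i$ for those of $X_i$. If $V$ is a sum of independent Weibull RVs, Dirichlet's integral gives the standard series (cf. [6])
$$F_V(x)=\sum_{n_i\ge1}\frac{x^{k\cdot n}}{\Gamma(1+k\cdot n)}\prod_i\frac{(-1)^{n_i-1}a_i^{n_i}\Gamma(1+k_in_i)}{n_i!}=:\sum_\beta C_\beta x^\beta . \tag{2}$$
It converges absolutely, also for complex rates. We use two formal series, the second only for Weibull sums:
$$\hat M_V(v)=\sum_{j\ge0}\frac{\mathbb E V^j}{j!}v^j,\qquad 
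\hat L_V(s)=\sum_\beta \frac{C_\beta\Gamma(1+\beta)}{s^{\beta}}=\prod_i\sum_{n\ge1}\frac{(-1)^{n-1}a_i^n\Gamma(1+k_in)}{n!\,s^{k_in}}. \tag{3}$$
The Laplace transform $\mathbb Ee^{-sV}$ has the asymptotic expansion $\hat M_V(-s)$ as $s\to0$. By Watson's lemma, it has the expansion $\hat L_V(s)$ as $s\to\infty$.

### B. Closed Forms and Differential Equations

An *algebraic differential equation* is a nonzero polynomial relation among a function, finitely many of its derivatives, and its variables. For $g$ analytic on a connected open set, let $\omega_g(R)$ be the transcendence degree over $\mathbb C$ of the field generated by its partial derivatives of order at most $R$. We say that $g$ has *type at most $d$* if $\omega_g(R)=O(R^d)$.

Functions of type $0$ are *differentially algebraic* (DA). They include the arithmetic operations and the algebraic, elementary, error, Bessel, Meijer G, Lambert and Lauricella functions.

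**Definition 1.** A *formula of arity $d$* is a finite sequence of analytic functions on a connected open set. Each is a coordinate, a constant, or $\Phi(g_1,\dots,g_r)$, where the $g_i$ occur earlier in the sequence. Here $\Phi$ is either an arbitrary analytic function of $r\le d$ variables, or a DA function of any number of variables. The formula *represents* its last member.

Arity $1$ already allows the Gamma function and every univariate Fox H-function with fixed parameters. The next lemma is the classical counting argument of Hilbert and Ostrowski, in Kolchin's language [10], [11], [14].

**Lemma 1.** (a) A function of $N$ variables satisfies an algebraic differential equation if and only if it has type at most $N-1$. The equation can then be chosen with constant coefficients.

(b) Type at most $d$ is preserved by differentiation and composition. In particular, a formula of arity $d$ represents a function of type at most $d$.

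*Proof.* (a) There are $\binom{R+N}{N}$ derivatives of order at most $R$. If the type is at most $N-1$, they are algebraically dependent over $\mathbb C$ for large $R$.

Conversely, take an equation of minimal degree, and rank derivatives by total order and then lexicographically. Differentiating the equation expresses every proper derivative of its highest-ranked derivative rationally through lower-ranked ones and the variables. Only $O(R^{N-1})$ derivatives of order at most $R$ remain.

(b) Differentiation is clear. By the chain rule, the derivatives of $\Phi(g_1,\dots,g_r)$ up to order $R$ are polynomials in those of the $g_i$ and those of $\Phi$ evaluated at $(g_i)$. Evaluation preserves algebraic relations, so their transcendence degree is at most $\omega_\Phi(R)+\sum\omega_{g_i}(R)$. Finally, every function of at most $d$ variables has type at most $d$. ∎

We quote two results. A function of one variable is *D-finite* if it satisfies a linear differential equation with polynomial coefficients. A power series is D-finite exactly when its coefficients satisfy a linear recurrence with polynomial coefficients. Such series are closed under products and termwise products [15].

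The *index* of a formal series $\sum b_jv^j$ is $\limsup_j\log|b_j|/(j\log j)$.

**Theorem A** (Maillet [16], Malgrange [17], Sibuya [18, App. 2]; see [19, §1]). If a formal power series satisfies an algebraic differential equation, then its index is less than $+\infty$. If the index is positive, it is rational.

A positive index is the precise Gevrey order of the series. The cited results identify it with the reciprocal of a slope of a Newton polygon with integer vertices. Their nondegeneracy condition holds for an equation of minimal order and degree.

### C. Main Contributions

- For independent summands, each Log-normal or Weibull with irrational shape, $\alpha(x,c_2,\dots,c_N)$ satisfies no algebraic differential equation (Theorem 1). Thus no formula of arity $N-1$ represents it. For Weibull sums, (2) attains arity $N$.
- For independent Weibull summands with arbitrary fixed parameters, we determine exactly when $x\mapsto\alpha$ is DA (Theorem 2).
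- The conclusion of Theorem 1 also holds for jointly Log-normal summands with any nonsingular covariance (Theorem 3).

These results concern finite formulas. They do not exclude infinite series or definite integrals.

## III. Proposed Approach

### A. General Approach

We pass from an equation for $\alpha$ to an equation for an asymptotic series. We then show that the series diverges in a way that no such equation allows. The use of divergence to prove transcendence is classical [16].

Let $\mathcal R$ be the ring of formal series $\sum b_\lambda e^{-\lambda t}$ with real exponents, finitely many below any bound. Its derivation is $d/dt$. Series in $x$ belong to it through $t=\pm\log x$. An element is DA if it satisfies an algebraic differential equation with constant coefficients. Equivalently, its derivatives have finite transcendence degree, so DA elements form a subring.

**Lemma 2.** Let $\hat y\in\mathcal R$.

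(a) Suppose that $y(t)\sim\hat y$ as $t\to\infty$, and that each derivative of $y$ is $O(e^{Ct})$ for some $C$. If $y$ is DA, so is $\hat y$. If $\hat y$ converges absolutely to $y$, the converse also holds.

(b) Let $\psi:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear and attain a minimum on the exponents of $\hat y$. Call the subseries on which it is minimal the *$\psi$-part*. If $\hat y$ is DA, so is its $\psi$-part.

(c) Let $\chi$ be a homomorphism from a group containing the exponents to $\mathbb C^*$. If $\hat y$ is DA, so is $\sum\chi(\lambda)b_\lambda e^{-\lambda t}$.

*Proof.* (a) Let $g$ be the remainder after subtracting the terms with $\lambda<A$. Then $g=O(e^{-At})$ and $g''=O(e^{Ct})$, with $C>0$ independent of $A$. Landau's interpolation inequality on unit intervals gives $g'=O(e^{(C-A)t/2})$. By iteration, the expansion can be differentiated any number of times, so equations pass to $\hat y$. For the converse, sum the series.

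(b) After multiplying by a monomial, we may assume that the minimum is $0$. On series whose exponents satisfy $\psi\ge0$, deleting the terms with $\psi>0$ is a ring homomorphism commuting with $d/dt$.

(c) This map is also a ring homomorphism commuting with $d/dt$. ∎

Below, $\theta_i=z_i\,\partial/\partial z_i$, and multi-index notation is used.

**Lemma 3.** Let $K$ be bounded and measurable on $[0,\infty)$ and smooth near $0$. As $z\to0$ through positive values,
$$\mathbb E K\Big(\sum_i z_iX_i\Big)\sim\sum_nK^{(|n|)}(0)\,z^n\prod_i\frac{\mathbb EX_i^{n_i}}{n_i!}.$$
The operators $\theta_i$ may be applied termwise any number of times.

*Proof.* Write $K$ as its Taylor polynomial of degree $m-1$ plus $K_m$, where $|K_m(w)|\le Cw^m$ for all $w\ge0$. The polynomial gives the partial sum exactly. For the remainder, $\theta_i$ acts by translating the density of $\log X_i$. Hence
$$\theta^e\,\mathbb EK_m\Big(\sum z_iX_i\Big)=\mathbb E\Big[K_m\Big(\sum z_iX_i\Big)H_e\Big].$$
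Here $H_e$ is a polynomial in the $\log X_i$ (Log-normal summands) and the $X_i^{k_i}$ (Weibull summands). This expectation is $O(|z|^m)$. ∎

An *irrational block* is a nonempty sum of independent Weibull RVs whose shapes are rational multiples of one irrational number.

**Lemma 4.** If $V$ is Log-normal, $\hat M_V$ is not DA. If $V$ is an irrational block, neither $\hat M_V$ nor $\hat L_V$ is DA, and $\mathbb E(x-V)_+^\beta$ is not DA for any non-integer $\beta>0$.

*Proof.* In the Log-normal case, $\mathbb EV^j=e^{\mu j+\sigma^2j^2/2}$. The index is infinite, and Theorem A applies.

For a block, let $k_-$ and $k_+$ be the smallest and largest shapes. Since $\max_i\mathbb EX_i^j\le\mathbb EV^j\le N^j\max_i\mathbb EX_i^j$, we have $\log\mathbb EV^j\sim j\log j/k_-$. If $k_-<1$, then $\hat M_V$ has the positive irrational index $1/k_--1$, so it is not DA.

Suppose $k_+>1$. Write $k_i=p_i\kappa$ with positive integers $p_i$, the largest being $p$. In the variable $s^{-\kappa}$, the $i$th factor of $\hat L_V$ has index $\kappa-1/p_i$. The factors with $p_i=p$ multiply without cancellation, because their signs alternate in the same way. Their product therefore has index $\kappa-1/p>0$.

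The remaining factors have smaller index. Series of index at most a given nonnegative number are closed under products and, up to monomials, reciprocals. Thus $\hat L_V$ has the irrational index $\kappa-1/p$, and it is not DA.

If $k_->1$, then $\hat M_V(-s)$ converges to $\mathbb Ee^{-sV}$. If $k_+<1$, then $\hat L_V(s)$ does. All derivatives of $\mathbb Ee^{-sV}$ with respect to $\log s$ are bounded. If the convergent series were DA, Lemma 2(a) would make the other one DA, which has just been excluded.

Finally, Lemma 3 gives the termwise differentiable expansion
$$x^{-\beta}\,\mathbb E(x-V)_+^\beta\sim\sum_j(-1)^j\binom\beta j\mathbb EV^j\,x^{-j}.$$
Since $|\binom\beta j|\asymp j^{-\beta-1}$, its index is the irrational number $1/k_-$. ∎

**Lemma 5.** A Log-normal density, or a Weibull density with irrational shape, is not D-finite.

*Proof.* A linear equation with polynomial coefficients would also hold for the branches obtained by continuing $f$ around the origin $n$ times. These are nonzero multiples of $f(x)x^{-2\pi\mathrm in/\sigma^2}$, respectively of $x^{k-1}\exp(-ae^{2\pi\mathrm ikn}x^k)$. In both cases they span an infinite-dimensional space. ∎

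### B. Absence of Differential Equations

**Theorem 1.** Let $X_1,\dots,X_N$, $N\ge2$, be independent, each Log-normal or Weibull with irrational shape. Then $\alpha(x,c_2,\dots,c_N)$ satisfies no algebraic differential equation. Consequently, no formula of arity $N-1$ represents it on any nonempty open set.

*Proof.* The second assertion follows from the first by Lemma 1. Suppose that an equation exists. We show that it would remain valid with arbitrary numbers in place of the moments of $X_2,\dots,X_N$, and that it would then have too many solutions.

*Step 1: a formal equation.* Put $t=\log x$, and $z_i=c_i/x$ for $i\ge2$. Let $p(t)$ be the density of $\log X_1$, and let $u=-p'/p$. Then $u=(t-\mu)/\sigma^2$ or $u=k(ae^{kt}-1)$. In both cases $u'=\eta_1u+\eta_0$ for constants $\eta_0,\eta_1$. Thus $\partial_t$ acts on polynomials in $u$ as $D=(\eta_1u+\eta_0)\partial_u$.

Differentiation gives $(-x)^jf_1^{(j)}(x)/f_1(x)=Q_j(u)$, where
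$$Q_0=1,\qquad Q_{j+1}=(u+j+1-D)Q_j. \tag{4}$$
Apply Lemma 3 to $K(w)=\bar F_1(e^t(1-w))$ and to its $t$-derivatives, which are bounded. It shows that $y=-\partial_x\alpha/f_1(x)$ has the expansion
$$G=\sum_{n}z^nQ_{|n|}(u)\prod_{i=2}^N\frac{\mathbb EX_i^{n_i}}{n_i!},$$
to which $\partial_t$ and the $\theta_i$ may be applied termwise.

By Lemma 1, $y$ satisfies an equation with constant coefficients in the variables $(t,\log z)$. Hence $P[G]=0$, where $P$ is a nonzero polynomial in the derivatives $\theta^eD^rG$ with $|e|+r\le R$.

*Step 2: replacing the moments.* Write $Q_j=\sum_rq_r(j)u^{j-r}$. Then $q_0=1$ and $q_r(0)=0$ for $r\ge1$. With $q_{-1}=0$, (4) gives
$$q_r(j+1)-q_r(j)=\big(j+1-\eta_1(j-r+1)\big)q_{r-1}(j)-\eta_0(j-r+2)q_{r-2}(j). \tag{5}$$
By induction on $r$, each $q_r$ is a polynomial in $j\ge0$.

Set $v_i=z_iu$ and $\varepsilon=1/u$. For arbitrary power series $B_i(v)=\sum_l b_{i,l}v^l$, define
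$$G_B=\sum_nz^nQ_{|n|}(u)\prod_{i=2}^Nb_{i,n_i}=\sum_{r\ge0}\varepsilon^rq_r(\theta_2+\dots+\theta_N)\prod_{i=2}^NB_i(v_i).$$
In the new variables, $\theta_i=v_i\partial_{v_i}$ and $D=(\eta_1+\eta_0\varepsilon)(\sum\theta_i-\varepsilon\partial_\varepsilon)$. Therefore the coefficient of each power of $\varepsilon$ in $P[G_B]$ is a polynomial in the series $\theta_i^lB_i(v_i)$. This polynomial has constant coefficients that do not depend on $B$.

These polynomials vanish for $B_i=\hat M_{X_i}$. By Lemma 4, the series $\theta_i^l\hat M_{X_i}$, $l\ge0$, are algebraically independent for each $i$. They are also jointly independent, since different $i$ involve different variables. The polynomials are thus identically zero, and
$$P[G_B]=0\quad\text{for all }B_2,\dots,B_N. \tag{6}$$

*Step 3: too many solutions.* Choose $B_i(v)=\sum_{l=0}^Rv^{l(R+1)^{i-2}}$ for $i\ge3$, and let $B_2$ range over polynomials. Let $\mathcal G$ be the resulting grid of exponents $n'=(n_3,\dots,n_N)$. For $N=2$, it consists of the empty tuple. Fix $x_0>0$ and the corresponding value $u_0$.

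Consider the linear map sending $B_2$ to the vector $(\theta^eD^rG_B)_{|e|+r\le R}$, evaluated at $z=(1,\dots,1)$ and $u=u_0$. By (6), $P$ vanishes on its image, so the map is not onto. Apply a nonzero functional annihilating the image to $B_2=v^j$. We obtain polynomials $\ell_0,\dots,\ell_R$ of degree at most $R$, not all zero, such that
$$\sum_{n'\in\mathcal G}\sum_{r=0}^R\ell_r(j,n')\,(D^rQ_{j+|n'|})(u_0)=0\qquad(j\ge0). \tag{7}$$

The grid has $R+1$ values in each coordinate, so some $\ell_r(\cdot,n')$ is nonzero. The numbers $|n'|+r$ are distinct for distinct pairs $(n',r)$, by uniqueness of expansion in base $R+1$. By (4), $D^rQ_j$ equals $(-1)^rQ_{j+r}$ plus a combination of $Q_j,\dots,Q_{j+r-1}$ with coefficients polynomial in $j$ and $u$.

The nonzero term of (7) with the largest $|n'|+r$ therefore cannot cancel. So (7) is a nontrivial recurrence with polynomial coefficients for $Q_j(u_0)$, and it yields one for $f_1^{(j)}(x_0)/j!$. Then $f_1$ is D-finite, contradicting Lemma 5. ∎

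**Remark 1.** Arity $N-1$ allows arbitrary analytic functions of $c_2,\dots,c_N$. Thus an approximation built from DA functions cannot be made exact by any analytic choice of its fitted coefficients.

## IV. Applications

### A. Weibull Distribution

Theorem 1 also limits formulas for rational shapes.

**Corollary 1.** Let the summands be independent Weibull RVs with common shape $k$, and fix $L$. Consider formulas of length at most $L$ that use only arithmetic and analytic functions of fewer than $N$ variables. These functions may depend arbitrarily on $k$. The set of shapes for which such a formula represents $\alpha$ has no accumulation point in $(0,\infty)$.

*Proof.* There are finitely many patterns of composition. For each pattern, the derivatives up to order $R$ of the result are fixed polynomials in $O(R^{N-1})$ quantities: the coordinates, the constants, and the derivatives of the functions used. For large $R$ they therefore satisfy a fixed nonzero relation. The product of these relations is a single equation satisfied by all the formulas.

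By Dirichlet's integral, the Gamma quotient in (2) is polynomially bounded in $|n|$, locally uniformly for $\operatorname{Re}k>0$. So $\alpha$ is also analytic in $k$. An accumulation point would make the equation hold for every $k$, contradicting Theorem 1. ∎

We now fix all parameters and absorb the $c_i$ into the rates. In the next lemma, $(k,a)=(k_1,a_1)$, and $\nu$ is the number of summands with these parameters. Also $V=S-X_1$ and $s=|a|kx^{k-1}$. For a common shape, the expansion in (a) is due to Barbe and McCormick [13].

**Lemma 6.** The following expansions hold as $x\to\infty$, with constants $e_{j,r}$ and $e'_{\beta,r}$. Both satisfy the hypothesis of Lemma 2(a).

(a) Let $k<1$ be the smallest shape, and let $a$ be the smallest rate for that shape. Then
$$e^{ax^k}\alpha(x)\sim\nu\sum_j\frac{\mathbb EV^j}{j!}s^j\Big(1+\sum_{r\ge1}e_{j,r}x^{-kr}\Big). \tag{8}$$

(b) Allow complex rates in (2), with $k>1$ and $a<0$. Suppose that every $(k_i,a_i)\ne(k,a)$ satisfies $|\exp(-a_iy^{k_i})|\le C\exp(a'y^k)$ for $y\ge0$, where $0\le a'<|a|$. Then, with the coefficients $C_\beta$ of $F_V$,
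$$e^{ax^k}F_S(x)\sim-\nu\sum_\beta C_\beta\Gamma(1+\beta)s^{-\beta}\Big(1+\sum_{r\ge1}e'_{\beta,r}x^{-kr}\Big). \tag{9}$$

*Proof.* Call a quantity negligible if it is $O(x^{-A}e^{-ax^k})$ for every $A$.

(a) The total hazard $T=\sum a_iX_i^{k_i}$ has the Gamma$(N,1)$ law, and $T\ge a\sum X_i^k-C$. For $y_1\ge\dots\ge y_N\ge0$ with sum exceeding $x$, concavity gives
$$x^k\le y_1^k+ky_1^{k-1}\sum_{i\ge2}y_i\le y_1^k+k\sum_{i\ge2}y_i^k.$$
Put $h=x^{1-k}$. If $S>x$ and two summands exceed $h$, then $T\ge ax^k+a(1-k)h^k-C$. This event is negligible by the bound $\mathbb P(T>A)\le(eA/N)^Ne^{-A}$ for $A>N$, which is the minmax bound of [1].

If only $X_i$ exceeds $h$, then $X_i>x-Nh$. This is negligible unless $X_i$ has the law of $X_1$. Up to negligible terms, therefore,
$$\alpha(x)=\nu\,\mathbb E\big[\bar F_1(x-V);\ \max_{i\ge2}X_i\le h\big].$$
For $0\le w\le Nh$ we have $|\bar F_1^{(m)}(x-w)|\le C_ms^me^{-ax^k}$. Apply Taylor's formula and then remove the truncation, at negligible cost. This gives (8), because $(-1)^j\bar F_1^{(j)}/\bar F_1$ is $s^j$ times a polynomial in $x^{-k}$ with constant term $1$.

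Differentiating the densities as in Lemma 3 gives
$$|(x\partial_x)^r\alpha|\le C_r\,\mathbb E\big[(1+T)^r;\ T\ge ax^k-C\big].$$
This is at most a power of $x$ times $e^{-ax^k}$, as Lemma 2(a) requires.

(b) We have $F_S(x)=\int_{\sum y_i\le x}\prod f_i(y_i)\,dy$, since both sides are entire in the rates. Where all $y_i\le x-1$, we have $\sum y_i^k\le x(x-1)^{k-1}\le x^k-\delta x^{k-1}$ for some $\delta>0$. That region is negligible. So is the region $y_i>x-1$ when $(k_i,a_i)\ne(k,a)$.

What remains is $\nu\int_0^1f_1(x-w)F_V(w)\,dw$. Substitute $\xi=|a|(x^k-(x-w)^k)$. Then $w=(\xi/s)\,g(\xi x^{-k})$, where $g$ is analytic near $0$ and $g(0)=1$. The remaining term becomes
$$-\nu e^{-ax^k}\int_0^{\xi_1}e^{-\xi}F_V\big((\xi/s)\,g(\xi x^{-k})\big)\,d\xi,\qquad \xi_1\sim s.$$
On this range, $\xi x^{-k}=O(1/x)$. Expanding $F_V$ and the powers of $g$ to finite order gives (9).

For the derivatives, rescale the simplex to $\sum y_i\le1$. Each application of $x\partial_x$ multiplies the bound on the integrand by at most a power of $x$. Since $\sum y_i^k\le1$ there, the required estimate follows. ∎

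**Lemma 7.** If $S$ is an irrational block with at least two summands, then $F_S$ is not DA.

*Proof.* Suppose it is. If the smallest shape $k$ is below $1$, use (8). Since $k$ is irrational, we can choose $\psi$ with $\psi(1-k)=0$ and $\psi(k)=1$. The $\psi$-part is $\nu\hat M_V(s)$. It is DA by Lemma 2, contradicting Lemma 4.

Otherwise, let $X_1$ have the largest shape $k>1$, and the largest rate for that shape. Apply Lemma 2(c) to (2) with $\chi(\lambda)=e^{\pi\mathrm i\lambda/k}$. This replaces each $a_i$ by $\chi(k_i)a_i$, and the resulting function is still DA. It satisfies the hypothesis of Lemma 6(b).

Choose $\psi$ with $\psi(k(k-1))=0$ and $\psi(k)=1$. Every $\beta$ is a rational multiple of $k$, so the $\psi$-part of (9) is $-\nu\hat L_V(s)$ with the modified rates. Lemma 2(c), applied in the variable $s$, restores the original rates. This again contradicts Lemma 4. ∎

**Theorem 2.** Let $X_1,\dots,X_N$ be independent Weibull RVs with arbitrary fixed shapes and rates. Then $x\mapsto\mathbb P(X_1+\dots+X_N>x)$ is DA if and only if all shapes are rational or at most one shape differs from $1$.

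*Proof.* *Sufficiency.* Let all shapes be rational, with common denominator $q$. Each factor of $\hat L_S$ is D-finite in $s^{-1/q}$, because the ratio of its coefficients for $n+q$ and $n$ is rational in $n$. The series (2), in the variable $x^{1/q}$, is the termwise product of $\hat L_S$ with the sequence $1/\Gamma(1+j/q)$. That sequence also satisfies a polynomial recurrence, so (2) is D-finite.

If instead $k_2=\dots=k_N=1$, then $\prod_{i\ge2}(1+a_i^{-1}\partial_x)F_S=F_1$, which is DA.

*Necessity.* Suppose that $F_S$ is DA and that some shape is irrational. For a splitting $S=W+V$ into two groups of summands, the coefficients of $F_V$ give
$$F_S=\sum_\beta C_\beta H_\beta,\qquad H_\beta(x)=\mathbb E(x-W)_+^\beta. \tag{10}$$
The exponents of $H_\beta$ at $x=0$ are $\beta$ plus integer combinations of the shapes in $W$. The smallest $\beta$ is the sum $\beta_0$ of the shapes in $V$, and $C_{\beta_0}\neq0$.

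*Step 1: only one shape is irrational.* Consider the cone of nonnegative rational combinations of the $k_i$, inside the $\mathbb Q$-vector space they span. It contains no line, because all $k_i>0$. Hence it is generated by its extreme rays. Each extreme ray is the zero set in the cone of a $\mathbb Q$-linear functional that is nonnegative on the cone. At least one extreme ray consists of irrational numbers, apart from $0$.

Take any such ray and its functional $\psi$. Let $W$ be the irrational block formed by the summands whose shapes lie on the ray. By Lemma 7, $W\ne S$. The $\psi$-part of (10) is $C_{\beta_0}H_{\beta_0}$, so $H_{\beta_0}$ is DA. Lemma 4 forces $\beta_0\in\mathbb Z$. Differentiating $\beta_0$ times shows that $F_W$ is DA, so $W$ is a single summand $X_i$ by Lemma 7.

Thus $k_i$ differs by an integer from $\tau=\sum_lk_l$, and $\tau$ is irrational. Choose a $\mathbb Q$-linear $\psi'$ with $\psi'(1)=0$ and $\psi'(\tau)=1$. It is positive on the generator of every irrational extreme ray. Hence $\psi'(k_l)\ge0$ for all $l$, with equality only for rational $k_l$. But $\sum_{l\ne i}\psi'(k_l)=\psi'(\beta_0)=0$. So every shape other than $\kappa=k_i$ is rational.

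*Step 2: the other shapes are integers.* Take $W=X_i$, $\psi(\kappa)=0$ and $\psi(1)=1$. Repeatedly taking the $\psi$-part of (10) and subtracting it shows that every $C_\beta H_\beta$ is DA. By Lemma 4, $C_\beta=0$ for non-integer $\beta$.

Suppose that $V$ has a non-integer shape, and let $k^*$ be the smallest one. The terms of (2) with exponent $\beta_0+k^*$ have $n_l=2$ for one summand of shape $k^*$, and $n_l=1$ otherwise. They all have the same sign. Hence $C_{\beta_0+k^*}\ne0$, a contradiction.

*Step 3: these integers equal $1$.* Suppose that the largest is $k\ge2$. Relabel so that $X_1$ has shape $k$ and the largest rate for that shape. Apply Lemma 2(c) with $\chi(1)=e^{\pi\mathrm i/k}$ and $\chi(\kappa)=1$. The rate of $W$ is unchanged, and Lemma 6(b) applies. With $\psi$ as in Step 2, the $\psi$-part of (9) is a nonzero monomial times $\hat L_W(s)$. This contradicts Lemma 4. ∎

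**Remark 2.** The Weibull examples simulated in [1] have rational shapes, so their tails satisfy linear differential equations. For two summands of shape $1/\sqrt2$, no algebraic differential equation holds.

### B. Log-Normal Distribution

With correlation, the joint moments no longer factor, and Step 2 in the proof of Theorem 1 is unavailable. We use the growth of the moments directly.

**Theorem 3.** Let $(\log X_1,\dots,\log X_N)$, $N\ge2$, be Gaussian with nonsingular covariance. Then both conclusions of Theorem 1 hold.

*Proof.* *Step 1: a formal equation.* By homogeneity and rescaling, we may assume that the $Y_i=\log X_i$ are centered and that $Y_1$ has the largest variance $\sigma^2$. For $i\ge2$, write $Y_i=\rho_iY_1+Z_i$. Here $|\rho_i|<1$, and $Z$ is independent of $Y_1$ with positive definite covariance $\Omega$.

Given $Y_2,\dots,Y_N$, the RV $X_1$ is Log-normal. Its conditional density, extended by zero, is smooth on $\mathbb R$. Each derivative is bounded by $C\exp(C\sum_{i\ge2}|Y_i|)$. Hence $f_S$ is smooth up to $c_2=\dots=c_N=0$. Its Taylor coefficient of $c^n$, where $n=(n_2,\dots,n_N)$, is
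$$b_n(-\partial_x)^{|n|}\big[x^{\rho\cdot n}f_1(x)\big],\qquad b_n=e^{n^T\Omega n/2}/n!.$$
Put $z_i=c_ix^{\rho_i-1}$, $u=\sigma^{-2}\log x$ and $D=\sigma^{-2}\partial_u$. Then $f_S/f_1$ has the Taylor series
$$G=\sum_nb_nz^nQ_n(u),\qquad Q_n=U_n(u-D)1,\qquad U_n(s)=\prod_{l=1}^{|n|}(s+l-\rho\cdot n).$$
The recurrence (5) holds with $\rho\cdot n$ as an additional parameter. So the coefficient of $u^{|n|-r}$ in $Q_n$ is a polynomial in $n$.

Suppose that $\alpha$ satisfies an equation. As before, $P[G]=0$ for a nonzero $P$ with constant coefficients. Choose $P$ of minimal degree, and let $R$ be its order. By minimality, its linearization $\mathcal L$ at $G$ is nonzero. Write
$$\mathcal L\big(z^nq(u)\big)=\sum_mz^{n+m}L_m(n)q.$$
Each $L_m(n)$ is a polynomial in $n,u,D$, of degree at most $R$ in $n$ and at most $|m|$ in $u$.

*Step 2: an exact linear relation.* Write $n=(j,n')$ and $m=(m_2,m')$. Fix $n'$, $r$ and an integer $M$, and let $j>2M$ tend to infinity. Consider the coefficient of $z^nu^{|n|-r}$ in $P[G]$. The products in which one factor has $z_2$-degree at least $j-M$ contribute exactly the coefficient of $u^{|n|-r}$ in
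$$\sum_{m_2\le M,\ m'\le n'}b_{n-m}L_m(n-m)Q_{n-m}.$$

In every other product, the $z_2$-degrees $j_l$ satisfy $\sum j_l^2\le(j-M)^2+M^2$. Also $j!/\prod j_l!\le(\deg P)^j$, the cross terms in the quadratic forms are $O(j)$, and all remaining factors are polynomially bounded. There are polynomially many such products. Together they contribute $b_n\,O(e^{(C-\Omega_{22}M)j})$, with $C$ independent of $M$. On the other hand,
$$\frac{b_{n-m}}{b_n}=\frac{n!}{(n-m)!}\exp\Big(\tfrac12m^T\Omega m-j(\Omega m)_2-(\Omega m)'\cdot n'\Big).$$

A finite sum of terms $e^{-\lambda j}\times(\text{polynomial in }j)$ that is $O(e^{-Aj})$ has no nonzero term with $\lambda<A$. Since $M$ is arbitrary, the terms with each fixed value of $(\Omega m)_2$ cancel identically in $j$. This holds for every $r$.

Choose $\lambda$ so that $E=\{m:L_m\ne0,\ (\Omega m)_2=\lambda\}$ is nonempty. An element of $E$ is determined by $m'$. The bijection $g(s)\mapsto g(u-D)1$ between polynomial spaces identifies $u$ with $s+\sigma^{-2}\partial_s$, and $D$ with $\sigma^{-2}\partial_s$. For $m\in E$, it turns $L_m$ into a nonzero operator $\tilde L_m$, polynomial in $n,s,\partial_s$ and of degree at most $R$ in $n$. For each $n'$ and all large $j$, we obtain
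$$\sum_{m\in E,\ m'\le n'}\frac{n!}{(n-m)!}\,e^{m^T\Omega m/2-(\Omega m)'\cdot n'}\,\frac{\tilde L_m(n-m)U_{n-m}(s)}{U_n(s)}=0. \tag{11}$$

*Step 3: the size of each term.* Fix $n'$ and a non-real $s$, and let $j\to\infty$. We apply Stirling's expansion to
$$U_n(s)=\frac{\Gamma(s+1+|n|-\rho\cdot n)}{\Gamma(s+1-\rho\cdot n)}.$$
In each case below, $d_m\le R$, and $\ell_m(s,n')$ is a nonzero polynomial.

*Case $\rho_2=0$.* Here $\partial_s^eU_n/U_n\sim(\log j)^e$. Let $j^{d_m}\partial_s^{e_m}$ be the lexicographically highest monomial of $\tilde L_m(n-m)$, with coefficient $\ell_m$. Then
$$\frac{\tilde L_m(n-m)U_{n-m}}{U_n}=j^{d_m-|m|+\rho\cdot m}(\log j)^{e_m}\big(\ell_mg_m+o(1)\big),$$
where $g_m=\Gamma(s+1-\rho'\cdot n')/\Gamma(s+1-\rho'\cdot(n'-m'))$.

*Case $\rho_2<0$.* Now $U_{n-m}/U_n$ is asymptotic to a nonzero constant times $j^{-|m|}$. This ratio and all logarithmic derivatives of $U_n$ have expansions in $1/j$ with coefficients polynomial in $s$ and $n'$. Grade these expansions by total degree in $(s,j)$. Then $\partial_s^eU_n/U_n=H(s/j)^e$ plus terms of negative degree, where
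$$H(w)=\text{const}+\log\frac{1+w/(1-\rho_2)}{1-w/\rho_2}.$$
The function $H$ is transcendental. Hence the top-degree part of the expansion of $\tilde L_m(n-m)U_{n-m}/U_{n-m}$ cannot vanish. Taking the highest power of $j$ that occurs gives
$$\frac{\tilde L_m(n-m)U_{n-m}}{U_n}=j^{d_m-|m|}\big(\ell_m+o(1)\big). \tag{12}$$
In this case, put $g_m=1$.

*Case $0<\rho_2<1$.* The reflection formula gives $U_n=U_n^+-U_n^-$, where
$$U_n^\pm=(2\pi\mathrm i)^{-1}\,\Gamma(s+1+|n|-\rho\cdot n)\,\Gamma(\rho\cdot n-s)\,e^{\pm\pi\mathrm i(\rho\cdot n-s)}.$$
Let $T^\pm$ be the left side of (11) with $U^\pm$ in place of $U$. Both have expansions in powers of $1/j$, and (11) says that $T^-=T^+U_n^+/U_n^-$. The ratio $U_n^+/U_n^-$ is a nonzero constant times $e^{2\pi\mathrm i\rho_2j}$, which has no limit. Therefore both expansions vanish. The previous case applies verbatim to $U^+$. We use $T^+$ in place of (11), together with (12) and $g_m=1$.

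*Step 4: the leading terms cannot cancel.* The factor $n!/(n-m)!$ has order $j^{m_2}$. So the power of $j$ attached to $m$ is at most $R-\delta|m'|$, for some $\delta>0$. The largest order of growth over $E$ is therefore attained on a finite nonempty set $E^*$, which does not depend on $n'$ or $s$.

Whenever $n'\ge m'$ for all $m\in E^*$, the leading terms give
$$\sum_{m\in E^*}\ell_m^*(s,n')\,g_m(s,n')\,e^{-(\Omega m)'\cdot n'}=0,$$
with nonzero polynomials $\ell_m^*$. Fix a non-real $s$ for which every $\ell_m^*(s,\cdot)$ is nonzero. If $N=2$, the sum has a single nonzero term, a contradiction.

If $N>2$, the vectors $(\Omega m)'$, $m\in E^*$, are distinct, because $\Omega$ is nonsingular and $(\Omega m)_2=\lambda$. Let $n'$ tend to infinity along the multiples of a generic positive integer vector. The factors $\ell_m^*g_m$ are then bounded above and below in modulus by powers of $|n'|$, while the exponential rates are distinct. One term dominates, which is again a contradiction. ∎

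## V. Conclusion

For Log-normal summands with nonsingular covariance, and for independent mixtures of Log-normal and irrational-shape Weibull summands, the closed-form problem has a negative answer. Every finite analytic formula in the threshold and the scales must contain a special function of at least $N$ variables that is not DA. For independent Weibull sums with fixed parameters, the shapes alone decide whether the tail is DA.

Two questions are not settled here. One is whether arity $N-1$ can suffice for a particular rational shape. The other is whether non-DA functions, such as univariate Fox H-functions, can give exact formulas at particular values of the scales.
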